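# How Label-Aware Must a Kernel Be? Exact Trade-offs for Generalization and Local Elasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, He and Su (2020) proposed letting a kernel depend on the training labels in order to bring it closer to a neural network. We ask how much information about the labels such a kernel must carry. For Gaussian multi-index label systems in dimension $d$, with $d^j\ll n\ll d^{j+1}$ examples, we determine the smallest limiting risk of any kernel that carries $\beta d$ nats about the labels. The kernel may depend arbitrarily on the inputs, and its fitted coefficients are unrestricted. For a single index with Hermite coefficients $c_k$, the answer is
$$\sum_k c_k^2\;\mathbb P\big(\mathrm{Bin}(k,e^{-2\beta})>j\big).$$
The known polynomial approximation barrier for kernels is the endpoint $\beta=0$. We also find the exact trade-offs for a mutual-information budget and for local elasticity. The converse bounds come from a structure theorem: on these label systems, every kernel is dominated by subexponentially many "spiked" polynomial kernels.

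## 1 Introduction

Very wide neural networks (NNs) can behave like regression with a fixed kernel, the neural tangent kernel (NTK; Jacot et al., 2018). In high dimension, fixed kernels face a hard limit. With $n\ll d^{j+1}$ isotropic examples, they learn at most the degree-$j$ part of a randomly oriented target (Ghorbani et al., 2021).

Chen et al. (2020) trace the weakness of the NTK to its being *label-agnostic*: one kernel has to serve every way of labeling the same inputs. They study *label-aware* kernels $K(x,x',S)$, which depend on the training set $S$, and report gains in generalization and in local elasticity (He and Su, 2020).

Unlimited label-awareness can simulate any learner, since one may compute a predictor $h$ and set $K(x,x')=h(x)h(x')$. This suggests a quantitative question.

> *If a kernel may retain only $B$ nats about the labels, how well can it generalize, and how locally elastic can it be?*

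Ordinary rate–distortion theory does not answer this, because only the kernel is charged. The $n$ regression coefficients are free, and they can hold far more information than the kernel does. Dimension counting does not answer it either. It treats $e^B$ kernels as one space of dimension $ne^B$, and is vacuous for a degree-$k$ target once $B$ reaches $k\log d$.

We answer the question for label systems that depend on finitely many hidden directions. The relevant scale is $B=\beta d$. The best use of the budget is to store a quantized guess of the hidden directions, and to use a kernel that is fully nonlinear along the guess and has degree $j$ across it. The main work is to show that no other encoding does better (Theorem 2.1). From this we obtain the exact limiting risk (Theorem 3.2), its information-bottleneck version (Theorem 3.3), and the largest possible local elasticity (Theorem 3.4).

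### 1.1 Related Work

**Limitations of label-agnostic kernels.** Ghorbani et al. (2021) prove the polynomial barrier for rotation-invariant kernels. Dimension arguments give lower bounds for arbitrary fixed kernels (Kamath et al., 2020; Hsu, 2021; Abbe et al., 2022). The closest result we know is that of Wang (2026), who finds the best fixed span when a single index has a given overlap with a known direction and is otherwise uniform. Our binomial weights are the large-$d$ limit of that spectrum. Wang treats label-based selection among kernels by pooling their spans. Here the selection ranges over exponentially many kernels, so the conditional law of the index given the kernel need have no symmetry.

**Learned kernels.** One large gradient step adds a spike to the weights of a two-layer NN (Ba et al., 2022; Cui et al., 2024). Dandi et al. (2024) show that, with sample size and width $O(d)$, the resulting model can be nonlinear along the spike but is limited to linear behavior across it. They conjecture an analogue in higher degree. Our construction borrows this shape, and our contribution is its optimality among all kernels with the same budget. The mutual-information formulation follows the information bottleneck (Tishby et al., 2000), which Chen et al. (2020) compare with label-awareness qualitatively.

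**Library approximation.** Approximation by the best member of a finite family of subspaces is measured by Temlyakov's (1998) nonlinear widths, which Petrova and Wojtaszczyk (2022) compare with entropy numbers. Our classes have metric entropy $O(d)$ at fixed accuracy, far below the dimension of the subspaces. The obstruction we find comes from their tensor structure.

**Proof techniques.** Lemma A.1 is a one-codeword form of the optimality conditions of rate–distortion theory (Berger, 1971). It is close in spirit to the measure decompositions of Eldan (2020) and El Alaoui and Montanari (2022). Lemma A.2 bounds an adaptively chosen statistic by mutual information, as Russo and Zou (2016) do. Its use of recovery from a weak observation follows the pattern of Katz and Trevisan (2000).

### 1.2 Preliminaries

**Label systems.** Fix $s\ge1$ and a measurable link $g:\mathbb R^s\to[-1,1]$. Let $\mathrm{St}$ be the set of $d\times s$ matrices with orthonormal columns. Each $\Theta\in\mathrm{St}$ defines a label system by
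$$x\sim\gamma_d=\mathcal N(0,I_d),\qquad y\in\{\pm1\},\qquad \mathbb E[y\mid x]=f_\Theta(x):=g(\Theta^\top x).$$
Halfspaces have $s=1$. The exclusive-or of two orthogonal halfspaces, the type of relabeling used by Chen et al. (2020), has $s=2$.

Unless stated otherwise, $\Theta$ is uniform on $\mathrm{St}$. The data $S=(X,\mathbf y)$ are $n$ i.i.d. examples, and $\omega$ is independent randomness, such as an initialization. Limits are taken as $d\to\infty$ with $g$ fixed. We write $\|\cdot\|$ for the Hilbert norm at hand: Euclidean, Frobenius, or $L^2(\gamma_d)$.

**Definition 1.1 (Label budget).** A label-aware kernel is a measurable function $K(x,x',S,\omega)$ whose sections $K(\cdot,x_i,S,\omega)$ lie in $L^2(\gamma_d)$. It has *budget* $B$ if, for every $(X,\omega)$, the map $\mathbf y\mapsto K(\cdot,\cdot,S,\omega)$ takes at most $e^B$ values. A *kernel predictor* is any function $\hat f=\sum_i\alpha_iK(\cdot,x_i,S,\omega)$, and its *risk* is $\|\hat f-f_\Theta\|^2$.

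The risk is the excess squared loss. The coefficients $\alpha_i$ may depend on anything, and $K$ need not be positive semidefinite (PSD). When we call a kernel PSD, we mean that it has a measurable feature map into a separable Hilbert space.

**Hermite tensors.** We use the isometry $L^2(\gamma_d)\cong\bigoplus_k\mathrm{Sym}^k(\mathbb R^d)$ that sends $\mathrm{He}_k(v^\top x)/\sqrt{k!}$ to $v^{\otimes k}$ for unit vectors $v$ (Janson, 1997). If $g$ corresponds to $(C_k)_{k\ge0}$, then $\sum_k\|C_k\|^2\le1$ and $f_\Theta$ corresponds to $(\Theta^{\otimes k}C_k)_{k\ge0}$. For $s=1$ we write $c_k=C_k$.

## 2 Spiked Label-Aware Kernels

### 2.1 Label-Aware Kernels via a Library of Spikes

For $V\in\mathrm{St}$, put $P=VV^\top$ and $P^\perp=I-P$. Let $\mathcal P_{V,j}$ be the closed span of the functions
$$a(V^\top x)\,p(P^\perp x),\qquad a\in L^2(\gamma_s),\quad p\text{ a polynomial of degree at most } j,$$
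and let $\Pi_{V,j}$ be the orthogonal projection onto it.

For $A\subseteq[k]$, let $P_A$ act on $k$-tensors by $P^\perp$ in the slots of $A$ and by $P$ in the other slots. These are mutually orthogonal projections that sum to the identity. On $\mathrm{Sym}^k$ we have $\Pi_{V,j}=\sum_{|A|\le j}P_A$, as one checks on Hermite products in an orthonormal basis extending $V$. Hence the approximation error depends only on the overlap $Q=Q(\Theta,V):=\Theta^\top VV^\top\Theta$:
$$\|(I-\Pi_{V,j})f_\Theta\|^2=\mathcal E_j(Q):=\sum_k\ \sum_{A\subseteq[k],\,|A|>j}\big\langle C_k,\big((I-Q)^{\otimes A}\otimes Q^{\otimes A^c}\big)C_k\big\rangle.\tag{1}$$
The $k$-th term lies in $[0,\|C_k\|^2]$, so $\mathcal E_j$ is continuous on $\{0\preceq Q\preceq I\}$.

An overlap $Q$ will cost $J(Q):=-\tfrac12\log\det(I-Q)$ nats per dimension. We therefore define
$$D_j(\beta):=\min\{\mathcal E_j(Q):\ 0\preceq Q\preceq I,\ J(Q)\le\beta\}.\tag{2}$$
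The function $D_j$ is nonincreasing. It is right-continuous by compactness, and it tends to zero as $\beta\to\infty$ because $\mathcal E_j(I)=0$. For a single index,
$$D_j(\beta)=\sum_kc_k^2\;\mathbb P\big(\mathrm{Bin}(k,e^{-2\beta})>j\big).\tag{3}$$

To obtain a kernel, fix a degree $k_0$ and a ridge $\lambda>0$. Let $Z_V(x,x')=\sum_\alpha h_\alpha(x)h_\alpha(x')$, where the $h_\alpha$ form an orthonormal basis of the polynomials of degree at most $k_0$ in $\mathcal P_{V,j}$. There are $O(d^j)$ of them. Let $K_0$ be any fixed PSD kernel with $\mathbb EK_0(x,x)^2\le1$, such as a rescaled NTK or zero. Given a library $\mathcal L\subset\mathrm{St}$, set
$$K_V=K_0+Z_V,\qquad \hat V\in\arg\min_{V\in\mathcal L}\ \mathbf y^\top(\mathbf K_V+n\lambda I)^{-1}\mathbf y,\tag{4}$$
where $\mathbf K_V$ is the Gram matrix. The kernel $K_{\hat V}$ has budget $\log|\mathcal L|$. Like the kernels of Chen et al. (2020), it adds a label-aware term to a label-agnostic one.

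### 2.2 Every Kernel Is Dominated by a Few Spikes

A kernel could spend its budget on something other than directions, such as polynomial relations among the entries of $\Theta$. The next theorem shows that this gains nothing.

**Theorem 2.1 (Domination by spikes).** *For every $j\ge0$ and $\varepsilon>0$ there are $\delta>0$ and $d_0$, depending only on $g,j,\varepsilon$, such that the following holds for $d\ge d_0$. Let $T$ be a linear map from $L^2(\gamma_d)$ to a Hilbert space with*
$$\|T\|_{\rm op}\le1,\qquad\|T\|_{\rm HS}^2\le\delta d^{j+1}.$$
*Then there is a set $\mathcal V\subset\mathrm{St}$ with $|\mathcal V|\le e^{\varepsilon d}$ such that*
$$\min_{V\in\mathcal V}\|T(I-\Pi_{V,j})f_\Theta\|\le\varepsilon\qquad\text{for every }\Theta\in\mathrm{St}.$$

Take $T$ to be the projection onto a subspace $W$ of dimension at most $\delta d^{j+1}$. For some $V\in\mathcal V$ we get $\|Tf_\Theta\|\le\|\Pi_{V,j}f_\Theta\|+\varepsilon$, and both norms are at most one. By (1),
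$$\operatorname{dist}(f_\Theta,W)^2\ \ge\ \min_{V\in\mathcal V}\mathcal E_j\big(Q(\Theta,V)\big)-2\varepsilon\qquad\text{for every }\Theta.\tag{5}$$
Thus, for $\varepsilon d$ extra nats, any such subspace can be replaced by a spiked one.

The proof, in Appendices A.1–A.2, has three steps. Any distribution of $\Theta$ has a piece of mass $e^{-\varepsilon d/2}$ that is sub-Gaussian about a center, and this center is the spike. The map $T$ nearly annihilates tensor products of more than $j$ sub-Gaussian residuals. Removing such pieces greedily then covers all label systems.

## 3 Exact Trade-offs

### 3.1 Generalization Ability

We begin with a quantitative form of what Chen et al. (2020) call the curse of label-agnosticism.

**Proposition 3.1 (One kernel serves few label systems).** *For $j\ge0$, $\beta\ge0$ and $\varepsilon>0$ there are $c,\delta>0$ such that, for large $d$, every subspace $W\subset L^2(\gamma_d)$ of dimension at most $\delta d^{j+1}$ satisfies*
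$$\mathbb P_\Theta\big(\operatorname{dist}(f_\Theta,W)^2<D_j(\beta)-\varepsilon\big)\le e^{-(\beta+c)d}.$$

Our main result is that the construction (4) matches this bound.

**Theorem 3.2 (Risk under a label budget).** *Fix $j\ge1$ and $\beta,\varepsilon>0$. The following hold for large $d$.*

*(a) Suppose $n=o(d^{j+1})$. For every kernel of budget $\beta d$, with probability at least $1-e^{-cd}$, all of its kernel predictors have risk at least $D_j(\beta)-\varepsilon$. Here $c>0$ depends only on $g,j,\beta,\varepsilon$.*

*(b) Suppose $n/d^j\to\infty$. There are constants $k_0,\lambda$ and a library of size at most $e^{\beta d}$ such that ridge regression with the kernel (4) has expected risk at most $D_j(\beta)+\varepsilon$ for every $\Theta$.*

*(c) Suppose $n/d^j\to\infty$, $s=1$ and $c_1\ne0$. Then the bound in (b), averaged over $\Theta$, is attained with budget $\beta d$ in time polynomial in $n$ and $d$.*

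*In particular, if $d^j\ll n\ll d^{j+1}$, the optimal expected risk at budget $\beta d$ converges to $D_j(\beta)$.*

We note four consequences.

**Sublinear budgets gain nothing.** By right-continuity, a budget $o(d)$ leaves the risk at $D_j(0)=\sum_{k>j}\|C_k\|^2$, the label-agnostic barrier. This covers any label-based search among $e^{o(d)}$ NTK architectures. This endpoint alone could also be derived from dimension counting and concentration of measure.

**Linear budgets never suffice for consistency.** If $J(Q)\le\beta$, then $I-Q\succeq e^{-2\beta}I$. The term $A=[k]$ in (1) gives $D_j(\beta)\ge e^{-2\beta k}\|C_k\|^2$ for all $k>j$. A bounded nonconstant link is not a polynomial, so $D_j(\beta)>0$. For such a link and $d\ll n\le d^{O(1)}$, the optimal risk therefore tends to zero *if and only if* $B/d\to\infty$.

**Samples replace information at an exact rate.** Let $s=1$, with $g$ nonconstant and $\sum_kk^{j+1}c_k^2<\infty$. Dominated convergence in (3) gives
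$$D_j(\beta)\sim e^{-2(j+1)\beta}\sum_k\binom{k}{j+1}c_k^2\qquad(\beta\to\infty).$$
Reaching a small risk $\varepsilon$ thus takes asymptotically $\frac{1}{2(j+1)}\log\frac1\varepsilon$ nats per dimension.

**The converse applies to networks.** Part (a) uses only that the predictor lies in one of $e^{\beta d}$ subspaces determined by $(X,\omega)$. It therefore holds, at any sample size, for an NN of any depth with a linear readout and last hidden width $o(d^{j+1})$, provided that the trained hidden layers can be described in $\beta d$ nats given $(X,\omega)$.

The information bottleneck charges for information on average. This changes the answer only by convexification.

**Theorem 3.3 (Risk under an information bottleneck).** *Let $j\ge1$, $\beta>0$ and $d^j\ll n\ll d^{j+1}$. Consider kernels determined by $(U,X,\omega)$, where $U$ is a possibly randomized function of $(S,\omega)$ with $I(U;\mathbf y\mid X,\omega)\le\beta d$. The infimum of the expected risk of their kernel predictors converges to $\breve D_j(\beta)$, where $\breve D_j$ is the greatest convex minorant of $D_j$ on $[0,\infty)$. The same is true under the weaker constraint $I(U;\Theta\mid X,\omega)\le\beta d$.*

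### 3.2 Local Elasticity

Assume now that the classes are balanced, so $\mathbb Ey=0$. For a PSD kernel with positive diagonal, let $\bar K(x,x')=K(x,x')/\sqrt{K(x,x)K(x',x')}$. Chen et al. (2020) measure local elasticity by comparing the intra-class and inter-class means of $\bar K$ through a ratio. The denominator of that ratio can vanish for general kernels, so we use the difference, evaluated on two fresh examples:
$$\operatorname{Gap}(K):=\mathbb E[\bar K(x,x')\mid y=y']-\mathbb E[\bar K(x,x')\mid y\ne y'].$$
For independent $u,w\sim\gamma_s$, put
$$\bar g_Q(u)=\mathbb E_w\,g\big(Q^{1/2}u+(I-Q)^{1/2}w\big),\qquad G(\beta)=\max_{J(Q)\le\beta}\mathbb E|\bar g_Q(u)|.$$

**Theorem 3.4 (Elasticity under a label budget).** *Fix $\beta,\varepsilon>0$. There is $c>0$ such that, for large $d$ and any $n$, every such kernel of budget $\beta d$ satisfies $\operatorname{Gap}(K)\le2G(\beta)^2+\varepsilon$ with probability at least $1-e^{-cd}$. If $n/d\to\infty$, some such kernel satisfies $\operatorname{Gap}(K)\ge2G(\beta)^2-\varepsilon$ with probability tending to one, uniformly in $\Theta$.*

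For halfspaces, $g=\operatorname{sign}$, we have $\sum_kc_k^2q^k=\frac2\pi\arcsin q$, and the curves are elementary. With $q=1-e^{-2\beta}$,
$$D_1(\beta)=\frac2\pi\Big(\arccos q-\sqrt{\tfrac{1-q}{1+q}}\Big),\qquad 2G(\beta)^2=\frac8{\pi^2}\arccos^2(e^{-\beta}).$$
Here $D_1'(0)=0$, so the average budget of Theorem 3.3 does strictly better than the hard budget for small $\beta$.

| Bits per dimension, $\beta/\log 2$ | 0 | 1 | 2 |
|---|---|---|---|
| Optimal risk, $d\ll n\ll d^2$ | 0.363 | 0.219 | 0.112 |
| Optimal risk, $d^2\ll n\ll d^3$ | 0.363 | 0.168 | 0.084 |
| Optimal risk, $d^3\ll n\ll d^4$ | 0.257 | 0.140 | 0.070 |
| Largest elasticity gap | 0 | 0.889 | 1.408 |

*Table 1: The limits in Theorems 3.2 and 3.4, evaluated for halfspaces.*

## 4 Conclusion

We measured the label-awareness of a kernel by the information it retains, and found exactly what each amount buys on Gaussian multi-index label systems. Three questions remain open.

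**Critical sample sizes.** For $n\asymp d^j$ with $j\ge2$, our results only place the optimal risk between $D_j(\beta)$ and $D_{j-1}(\beta)$.

**Trained networks.** The optimal kernels have the spiked shape that early gradient steps produce. We have not shown that a gradient-trained kernel attains the optimal curve.

**Other losses.** Our risk bounds concern the squared loss of the kernel predictor. Its sign may be a good classifier even when this loss is large, so the zero–one loss needs a separate analysis.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz (2022). The merged-staircase property. *COLT*.
- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang (2022). High-dimensional asymptotics of feature learning. arXiv:2205.01445.
- P. Bartlett, S. Mendelson (2002). Rademacher and Gaussian complexities. *JMLR* 3.
- T. Berger (1971). *Rate Distortion Theory*. Prentice-Hall.
- S. Chen, H. He, W. Su (2020). Label-aware neural tangent kernel: toward better generalization and local elasticity. *NeurIPS*; arXiv:2010.11775.
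- T. Cover, J. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- H. Cui, L. Pesce, Y. Dandi, F. Krzakala, Y. Lu, L. Zdeborová, B. Loureiro (2024). Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980.
- Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan (2024). How two-layer neural networks learn, one (giant) step at a time. *JMLR* 25.
- M. Eaton (1989). *Group Invariance Applications in Statistics*. IMS.
- A. El Alaoui, A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.
- R. Eldan (2020). Taming correlations through entropy-efficient measure decompositions. *Probab. Theory Relat. Fields* 176.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- H. He, W. Su (2020). The local elasticity of neural networks. *ICLR*.
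- D. Hsu (2021). Dimension lower bounds for linear approaches to function approximation. Note.
- A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel. *NeurIPS*.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- P. Kamath, O. Montasser, N. Srebro (2020). Approximate is good enough. *COLT*.
- J. Katz, L. Trevisan (2000). On the efficiency of local decoding procedures for error-correcting codes. *STOC*.
- G. Petrova, P. Wojtaszczyk (2022). On the entropy numbers and the Kolmogorov widths. arXiv:2203.00605.
- D. Russo, J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- V. Temlyakov (1998). Nonlinear Kolmogorov widths. *Math. Notes* 63.
- N. Tishby, F. Pereira, W. Bialek (2000). The information bottleneck method. arXiv:physics/0004057.
- R. Wang (2026). Learning a hidden index beyond input-aware feature spans. arXiv:2612.25634.

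## A Technical Details

We use the Donsker–Varadhan inequality in the following form. If $Y'$ has the law of $Y$ and is independent of $\xi$, then for every bounded measurable $\Phi$,
$$\mathbb E\,\Phi(\xi,Y)\le I(\xi;Y)+\log\mathbb E\,e^{\Phi(\xi,Y')}.\tag{6}$$
We also use that $\mathrm{St}$ has an $\eta$-net of size at most $(1+2\sqrt s/\eta)^{sd}$.

### A.1 Two Lemmas on Sub-Gaussian Vectors

**Lemma A.1 (A sub-Gaussian piece).** *Let $\mu$ be a probability measure on the ball $\{\|\theta\|^2\le s\}$ of a Euclidean space, and let $\sigma>0$. There are a point $m$ and a probability measure $\nu\le e^{s/(2\sigma^2)}\mu$ such that*
$$\mathbb E_\nu\, e^{\langle h,\theta-m\rangle}\le e^{\sigma^2\|h\|^2/2}\qquad\text{for all }h.$$

*Proof.* The function $\zeta(m)=\mathbb E_\mu e^{-\|\theta-m\|^2/(2\sigma^2)}$ is positive and continuous, and it vanishes at infinity. Let $m$ maximize it, and set
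$$d\nu=\zeta(m)^{-1}e^{-\|\theta-m\|^2/(2\sigma^2)}\,d\mu.$$
The density bound follows from $\zeta(m)\ge\zeta(0)\ge e^{-s/(2\sigma^2)}$. Expanding the square gives
$$\mathbb E_\nu\,e^{\langle h,\theta-m\rangle-\sigma^2\|h\|^2/2}=\frac{\zeta(m+\sigma^2h)}{\zeta(m)}\le1.\qquad\square$$

**Lemma A.2 (Products of sub-Gaussian vectors).** *Let $\xi_1,\dots,\xi_r$ be random vectors in the unit ball of $\mathbb R^d$, with arbitrary dependence. Suppose each satisfies $\mathbb Ee^{\langle h,\xi_i\rangle}\le e^{L\|h\|^2/(2d)}$ for all $h$. Let $1/d\le\delta\le1$, and let $T$ be a linear map from $(\mathbb R^d)^{\otimes r}$ to a Hilbert space with $\|T\|_{\rm op}\le1$ and $\|T\|_{\rm HS}^2\le\delta d^r$. Then*
$$\mathbb E\|T(\xi_1\otimes\dots\otimes\xi_r)\|^2\le C(r,L)\,\delta^{2^{-r}}.$$

*Proof.* Fix $L,d,\delta$, and let $b_r$ be the supremum of the left side over all admissible $T$ and $\xi_i$. Reading the empty tensor product as $1\in\mathbb R$, we have $b_0\le\delta$. We argue by induction on $r$.

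Let $\tau\ge1$ and $Y_i=\xi_i+\tau d^{-1/2}z_i$, where the $z_i\sim\gamma_d$ are independent of each other and of $\xi=(\xi_1,\dots,\xi_r)$. Put
$$t=T(\xi_1\otimes\dots\otimes\xi_r),\qquad\hat t=T(Y_1\otimes\dots\otimes Y_r).$$
We show that $\hat t$ is close to $t$, although $Y$ reveals little about $\xi$. Together, these facts force $t$ to be small.

*Step 1: the error of $\hat t$.* For $A\subseteq[r]$, define a map on $(\mathbb R^d)^{\otimes A^c}$ by
$$T_A(u)=d^{-|A|/2}\big(T(u\otimes e_\alpha)\big)_{\alpha\in[d]^A},$$
where the standard basis tensor $e_\alpha$ occupies the slots of $A$. Then $\|T_A\|_{\rm op}\le1$ and
$$\|T_A\|_{\rm HS}^2=d^{-|A|}\|T\|_{\rm HS}^2\le\delta d^{r-|A|}.$$
Expand $\hat t$ according to the set $A$ of slots that receive noise. Given $\xi$, this is the Hoeffding decomposition in $z_1,\dots,z_r$, so its terms are orthogonal. Hence
$$\mathbb E\|\hat t-t\|^2=\sum_{A\neq\varnothing}\tau^{2|A|}\,\mathbb E\Big\|T_A\Big(\bigotimes_{i\notin A}\xi_i\Big)\Big\|^2\le\sum_{\ell=1}^r\binom r\ell\tau^{2\ell}b_{r-\ell}.\tag{7}$$

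*Step 2: the component of $t$ along $\hat t$.* Let $v=\hat t/\|\hat t\|$, with $v=0$ if $\hat t=0$. Since $\hat t$ lies in the span of $v$,
$$\|t\|^2\le\langle v,t\rangle^2+\|t-\hat t\|^2.\tag{8}$$
Flatten the tensor $T^*v$ into a $d^{r-1}\times d$ matrix $M(Y)$ that acts on the first slot. Then $\|M(Y)\|\le1$ and $|\langle v,t\rangle|\le\|M(Y)\xi_1\|$.

Put $\sigma^2=L/d$. For a fixed matrix $M$ of Frobenius norm at most one, with squared singular values $\lambda_i$, and an independent standard Gaussian vector $z$,
$$\mathbb E\,e^{\|M\xi_1\|^2/(4\sigma^2)}=\mathbb E\,e^{\langle z,M\xi_1\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|M^\top z\|^2/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le\sqrt2.$$
The last step uses $\sum_i\lambda_i\le1$. Also, $I(\xi;Y)$ is at most the mean divergence of the conditional law of $Y$ from the law of the noise alone, so $I(\xi;Y)\le rd/(2\tau^2)$. By (6),
$$\mathbb E\langle v,t\rangle^2\le4\sigma^2\Big(\frac{rd}{2\tau^2}+\log\sqrt2\Big)\le\frac{2Lr}{\tau^2}+\frac{2L}d.\tag{9}$$

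*Step 3: the choice of $\tau$.* Let $\kappa=\delta^{2^{-r}}$ and $\tau^2=1/\kappa$. By induction, $b_{r-\ell}\le C\kappa^{2^\ell}$ for $1\le\ell\le r$. Thus $\tau^{2\ell}b_{r-\ell}\le C\kappa^{2^\ell-\ell}\le C\kappa$. Since $1/d\le\delta\le\kappa$, combining (7)–(9) gives $b_r\le C(r,L)\kappa$. $\square$

### A.2 Proof of Theorem 2.1

Choose $k_0\ge1$ with $\sum_{k>k_0}\|C_k\|^2\le(\varepsilon/4)^2$, and let $F_\Theta$ be the part of $f_\Theta$ of degree at most $k_0$. Telescoping the tensor powers gives $\|F_\Theta-F_{\Theta'}\|\le k_0\|\Theta-\Theta'\|$. Fix an $\varepsilon/(4k_0)$-net $\mathcal N\subset\mathrm{St}$ with $\log|\mathcal N|=O(d)$.

**Claim.** *If $\delta$ is small enough and $d\ge1/\delta$, then for every nonempty $\mathcal N'\subseteq\mathcal N$ there is $V\in\mathrm{St}$ such that*
$$\|T(I-\Pi_{V,j})F_\Theta\|\le\varepsilon/2\tag{10}$$
*holds for at least a fraction $\frac12e^{-\varepsilon d/2}$ of the points $\Theta\in\mathcal N'$.*

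To prove the claim, apply Lemma A.1 to the uniform measure $\mu$ on $\mathcal N'$, with $\sigma^2=L/d$ and $L=s/\varepsilon$. This gives a center $m\in\mathbb R^{d\times s}$ and a measure $\nu\le e^{\varepsilon d/2}\mu$. Choose $V\in\mathrm{St}$ whose column span contains the columns of $m$.

Write $\theta_a,m_a,v_a$ for the columns of $\Theta,m,V$. Under $\nu$, each residual
$$\xi_a:=P^\perp\theta_a=P^\perp(\theta_a-m_a)$$
lies in the unit ball and satisfies the sub-Gaussian hypothesis of Lemma A.2.

Extend $T$ to nonsymmetric tensors by composing it with symmetrization. This changes neither of its norms. We have
$$(I-\Pi_{V,j})F_\Theta=\sum_{k\le k_0}\ \sum_{A\subseteq[k],\,|A|>j}P_A\Theta^{\otimes k}C_k.$$
Expand $C_k$ in the standard basis and write $P\theta_a=\sum_b\langle v_b,\theta_a\rangle v_b$. The right side becomes a sum of at most $\sum_{k\le k_0}(2s^2)^k$ terms. Each term is a random scalar of modulus at most one times a product tensor. This tensor has one of the $\xi_a$ in each slot of $A$, and a fixed column of $V$ in each other slot.

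Consider one term, and let $r=|A|\ge j+1$. Inserting the fixed columns is an isometry from $(\mathbb R^d)^{\otimes r}$ into $(\mathbb R^d)^{\otimes k}$. Its composition with $T$ has operator norm at most one, and squared Hilbert–Schmidt norm at most $\delta d^{j+1}\le\delta d^r$. Lemma A.2 and Minkowski's inequality therefore give
$$\mathbb E_\nu\|T(I-\Pi_{V,j})F_\Theta\|^2\le C(k_0,s,L)\,\delta^{2^{-k_0}}\le\varepsilon^2/8$$
for small $\delta$. By Markov's inequality, (10) has $\nu$-probability at least $1/2$. Its $\mu$-probability is then at least $\frac12e^{-\varepsilon d/2}$, which proves the claim.

Starting from $\mathcal N'=\mathcal N$, repeatedly add the frame $V$ from the claim to $\mathcal V$ and delete the points that satisfy (10). The net is exhausted after at most $2e^{\varepsilon d/2}\log|\mathcal N|+1$ rounds, which is at most $e^{\varepsilon d}$ for large $d$. Passing from a net point to an arbitrary $\Theta$ adds at most $\varepsilon/4$ to (10). Passing from $F_\Theta$ to $f_\Theta$ adds at most another $\varepsilon/4$. $\square$

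### A.3 The Cost of an Overlap

**Lemma A.3.** *Put $d'=d-2s-1$.*

*(i) For fixed $V$ and uniform $\Theta$, we have $\mathbb E\,e^{d'J(Q(\Theta,V))}=e^{o(d)}$. Hence $\mathbb P(J(Q(\Theta,V))>b)\le e^{-bd+o(d)}$ for each fixed $b\ge0$.*

*(ii) Let $J(Q)<\beta$ and $\eta>0$. For large $d$ there is $\mathcal L\subset\mathrm{St}$ with $|\mathcal L|\le e^{\beta d}$ such that every $\Theta$ has some $V\in\mathcal L$ with $\|\Theta^\top V-Q^{1/2}\|\le\eta$.*

*Proof.* If one of $\Theta,V$ is fixed and the other is uniform, then $R=\Theta^\top V$ is distributed as an $s\times s$ corner of a Haar orthogonal matrix. For $d\ge2s$, its density on $\{\|R\|_{\rm op}<1\}$ is
$$a_d\det(I-RR^\top)^{d'/2}=a_d\,e^{-d'J(RR^\top)}$$
for a normalizing constant $a_d$ (Eaton, 1989, Chapter 7). The domain has finite volume, and $J$ is nonnegative and continuous on it with $J(0)=0$. Hence $a_d=e^{o(d)}$. This proves the first statement of (i), and Markov's inequality gives the second.

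For (ii), draw $\lfloor e^{\beta d}\rfloor$ independent uniform frames. For fixed $\Theta$, the density shows that each frame satisfies $\|\Theta^\top V-Q^{1/2}\|\le\eta/2$ with probability at least $e^{-J(Q)d-o(d)}$. All of them fail with probability at most $\exp(-e^{(\beta-J(Q))d-o(d)})$. A union bound over an $\eta/2$-net of $\mathrm{St}$ completes the proof. $\square$

If $\beta>0$ and $J(Q)\le\beta$, then $J(\rho Q)<\beta$ for all $0\le\rho<1$. So part (ii) applies to overlaps arbitrarily close to any optimizer.

### A.4 Proofs of Proposition 3.1 and Theorem 3.2

**Proposition 3.1.** By right-continuity, choose $c>0$ with $D_j(\beta+3c)\ge D_j(\beta)-\varepsilon/2$. Apply Theorem 2.1 to the projection onto $W$, with accuracy $\min(c,\varepsilon/4)$.

Suppose $\operatorname{dist}(f_\Theta,W)^2<D_j(\beta)-\varepsilon$. By (5), some $V\in\mathcal V$ has $\mathcal E_j(Q(\Theta,V))<D_j(\beta+3c)$. By (2), this forces $J(Q(\Theta,V))>\beta+3c$. Lemma A.3(i) and a union bound over $\mathcal V$ show that this has probability at most
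$$e^{cd}\,e^{-(\beta+3c)d+o(d)}\le e^{-(\beta+c)d}.\qquad\square$$

**Theorem 3.2(a).** Condition on $(X,\omega)$, which is independent of $\Theta$. Whatever the labels are, every kernel predictor lies in one of at most $e^{\beta d}$ fixed subspaces of dimension at most $n$. Apply Proposition 3.1 to each of them and take a union bound. $\square$

**Theorem 3.2(b).** Let $\eta=\varepsilon/5$ and $\lambda=\eta$, and choose $k_0$ with $\sum_{k>k_0}\|C_k\|^2\le\eta$. By Lemma A.3(ii) and the continuity of $\mathcal E_j$, there is a library of size at most $e^{\beta d}$ in which every $\Theta$ has a frame $V^*$ with
$$\mathcal E_j(Q(\Theta,V^*))\le D_j(\beta)+\eta.$$
Fix $\Theta$. All estimates below are uniform in $\Theta$.

Write $\ell(h)=\mathbb E(h(x)-y)^2=\ell(f_\Theta)+\|h-f_\Theta\|^2$, and let $\hat\ell$ be the empirical loss. Let $\|\cdot\|_V$ be the norm of the reproducing kernel Hilbert space of $K_V$. The ridge solution $\hat f_V$ attains
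$$O_V:=\min_h\big\{\hat\ell(h)+\lambda\|h\|_V^2\big\}=\lambda\,\mathbf y^\top(\mathbf K_V+n\lambda I)^{-1}\mathbf y.$$
Thus $\hat V$ minimizes $O_V$. Comparison with $h=0$ shows that $\hat f_V$ lies in $\mathcal B_V=\{h:\|h\|_V^2\le1/\lambda\}$.

Every $h\in\mathcal B_V$ is a sum $h_0+h_1$, where $h_0(x)^2\le K_0(x,x)/\lambda$ and $h_1$ is a polynomial of degree at most $k_0$ with $\|h_1\|^2\le1/\lambda$. Gaussian hypercontractivity gives $\|h_1\|_{L^4}\le3^{k_0/2}\|h_1\|$ (Janson, 1997, Chapter 5). Hence $\mathbb E(h(x)-y)^4$ is bounded on $\mathcal B_V$, independently of $d$ and $V$. For a large constant $M$, the truncated loss $\ell_M(h)=\mathbb E\min\{(h(x)-y)^2,M\}$ therefore satisfies $\ell\le\ell_M+\eta$ on every $\mathcal B_V$.

The truncated loss is bounded by $M$ and is $2\sqrt M$-Lipschitz in the prediction. The Rademacher bound for kernel balls (Bartlett and Mendelson, 2002) states that, with probability at least $1-p$,
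$$\sup_{h\in\mathcal B_V}\big(\ell_M(h)-\hat\ell_M(h)\big)\le C\sqrt{\frac{M\,\mathbb EK_V(x,x)}{\lambda n}}+CM\sqrt{\frac{\log(2/p)}{n}}.$$
Here $\mathbb EK_V(x,x)=O(d^j)$. Take $p=e^{-(\beta+1)d}$. Since $j\ge1$ and $n/d^j\to\infty$, the right side is $o(1)$.

A union bound now gives $\ell(\hat f_V)\le O_V+\eta+o(1)$ for all $V\in\mathcal L$, with probability at least $1-e^{-d}$. Because $\ell$ is uniformly bounded on the balls $\mathcal B_V$,
$$\mathbb E\,\ell(\hat f_{\hat V})\le\mathbb E\,O_{V^*}+\eta+o(1).$$

Let $F_\Theta$ again be the truncation of $f_\Theta$ at degree $k_0$. The function $h^*=\Pi_{V^*,j}F_\Theta$ does not depend on the sample. It satisfies $\|h^*\|_{V^*}\le1$ and $\|h^*-f_\Theta\|^2\le\mathcal E_j(Q(\Theta,V^*))+\eta$. Hence $\mathbb EO_{V^*}\le\ell(h^*)+\lambda$, and
$$\mathbb E\|\hat f_{\hat V}-f_\Theta\|^2\le\mathcal E_j(Q(\Theta,V^*))+3\eta+o(1).\tag{11}$$
For large $d$ this is at most $D_j(\beta)+\varepsilon$. $\square$

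**Theorem 3.2(c).** Write $\Theta=\theta$, and average $y_ix_i$ over the first half of the sample. The average has mean $c_1\theta$ and total variance $O(d/n)=o(1)$. Its direction $\hat\theta$ therefore satisfies $\|\hat\theta-\operatorname{sign}(c_1)\theta\|\to0$ in probability. By rotation invariance, $\hat\theta$ is uniform on the sphere.

Fix $\eta'>0$. By the Gaussian rate–distortion theorem (Cover and Thomas, 2006, Chapter 10), there are a block length $b$ and a set $\mathcal C\subset\mathbb R^b$ with
$$|\mathcal C|\le e^{\beta b},\qquad\mathbb E_{z\sim\gamma_b}\operatorname{dist}(z,\mathcal C)^2\le b\,(e^{-2\beta}+\eta').$$
Round each full block of $\sqrt d\,\hat\theta$ to its nearest point of $\mathcal C$, and set the leftover coordinates to zero. The resulting vector $v$ takes at most $e^{\beta d}$ values.

We may couple $\hat\theta$ with $z\sim\gamma_d$ so that $\hat\theta=z/\|z\|$. Distance to a set is 1-Lipschitz, so the law of large numbers gives
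$$\|\hat\theta-v/\sqrt d\|^2\le e^{-2\beta}+\eta'+o_{\mathbb P}(1).$$
A unit vector $V$ whose span contains $v$ thus has $Q(\theta,V)\ge1-e^{-2\beta}-\eta'-o_{\mathbb P}(1)$.

Run ridge regression with $Z_V$ on the second half of the sample. Conditionally on $\theta$ and the first half, (11) applies with the library $\{V\}$. For $s=1$, the function $\mathcal E_j$ is bounded, continuous and nonincreasing, so a small $\eta'$ gives the stated risk. The codebook has constant size and $Z_V$ has $O(d^j)$ explicit features, so the running time is polynomial. $\square$

### A.5 Proof of Theorem 3.3

**Lower bound.** By independence and data processing,
$$I(\Theta;U,X,\omega)=I(\Theta;U\mid X,\omega)\le I(\mathbf y;U\mid X,\omega).$$
Either constraint therefore gives $I(\Theta;U,X,\omega)\le\beta d$.

Let $\beta'\mapsto a-b\beta'$ be a supporting line of $\breve D_j$ at $\beta$. Since $D_j$ tends to zero, we have $b\ge0$. If $b=0$, then $a\le0$ and there is nothing to prove, so assume $b>0$.

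Whenever $J(Q)<\infty$, we have $\mathcal E_j(Q)\ge D_j(J(Q))\ge a-bJ(Q)$. Fix $\varepsilon>0$ and define
$$\Phi(\Theta,W)=\frac{d'}{b}\Big(a-2\varepsilon-\operatorname{dist}(f_\Theta,W)^2\Big).$$
For every fixed $W$ of dimension at most $n$, (5) and Lemma A.3(i) give
$$\mathbb E_\Theta\,e^{\Phi(\Theta,W)}\le\sum_{V\in\mathcal V}\mathbb E_\Theta\,e^{d'J(Q(\Theta,V))}\le e^{\varepsilon d+o(d)},$$
uniformly in $W$. Now let $W$ be the span of the kernel sections, which is a function of $(U,X,\omega)$. By (6), $\mathbb E\Phi\le(\beta+\varepsilon)d+o(d)$. The expected risk is therefore at least $a-2\varepsilon-b(\beta+\varepsilon)-o(1)$. Letting $\varepsilon\to0$ gives $a-b\beta=\breve D_j(\beta)$.

**Upper bound.** The value $\breve D_j(\beta)$ is the infimum of $pD_j(\beta_1)+(1-p)D_j(\beta_2)$ over mixtures with $p\beta_1+(1-p)\beta_2=\beta$. Let $\omega$ select the budget $\beta_1d$ with probability $p$, and $\beta_2d$ otherwise. Apply Theorem 3.2(b) with the selected budget and take $U=\hat V$. If the selected budget is zero, use any one-element library: (11) still applies, and $\mathcal E_j(Q)\le D_j(0)$ for every $Q$. Both mutual informations are at most $H(U\mid\omega)\le\beta d$. $\square$

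### A.6 Proof of Theorem 3.4

The Hermite tensors of $\bar g_Q$ are $(Q^{1/2})^{\otimes k}C_k$. Hence $Q\mapsto\mathbb E|\bar g_Q|$ is continuous, and $G$ is right-continuous. Also $\Pi_{V,0}f_\Theta=\mathbb E[f_\Theta\mid V^\top x]$, and this function has the same law as $\bar g_{Q(\Theta,V)}(u)$.

**Upper bound.** Fix one kernel and write $\bar K(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi(x)\|=1$. Define $Th=\mathbb E[h(x)\phi(x)]$. Then $\|T\|_{\rm HS}=1$ and $\|Th\|\le\mathbb E|h|$. Since the classes are balanced,
$$\operatorname{Gap}(K)=2\,\mathbb E[yy'\bar K(x,x')]=2\|Tf_\Theta\|^2.$$
Choose $c>0$ with $2(G(\beta+3c)+c)^2\le2G(\beta)^2+\varepsilon$. For large $d$, Theorem 2.1 applies to $T$ with $j=0$ and accuracy $c$. It gives a set $\mathcal V$ of size at most $e^{cd}$ such that
$$\|Tf_\Theta\|\le\max_{V\in\mathcal V}\mathbb E|\bar g_{Q(\Theta,V)}|+c\qquad\text{for every }\Theta.$$
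The claimed bound can thus fail only if $J(Q(\Theta,V))>\beta+3c$ for some $V\in\mathcal V$. By Lemma A.3(i), this has probability at most $e^{-(\beta+c)d}$. Condition on $(X,\omega)$ and take a union bound over the $e^{\beta d}$ possible kernels.

**Lower bound.** Fix $\eta>0$ and choose $Q$ with $J(Q)<\beta$ and $\mathbb E|\bar g_Q|\ge G(\beta)-\eta$. Let $\psi=\operatorname{sign}\bar g_Q$, with $\operatorname{sign}0=1$, and let $(\Psi_k)$ be its Hermite tensors. With $R=\Theta^\top V$,
$$\mathbb E[y\,\psi(V^\top x)]=\sum_k\langle C_k,R^{\otimes k}\Psi_k\rangle.$$
This is continuous on $\{\|R\|_{\rm op}\le1\}$, and it equals $\mathbb E|\bar g_Q|$ at $R=Q^{1/2}$. By Lemma A.3(ii), there is a library of size at most $e^{\beta d}$ in which every $\Theta$ has a frame with correlation at least $G(\beta)-2\eta$.

Let $\hat V$ maximize $\frac1n\sum_iy_i\psi(V^\top x_i)$ over this library. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-d}$ all of these averages are within $O(\sqrt{d/n})=o(1)$ of their means. On this event, the kernel $K(x,x')=\psi(\hat V^\top x)\psi(\hat V^\top x')$ satisfies
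$$\operatorname{Gap}(K)=2\big(\mathbb E_{x,y}[y\,\psi(\hat V^\top x)]\big)^2\ge2\big(G(\beta)-2\eta-o(1)\big)_+^2.$$
This kernel has budget $\beta d$, and taking $\eta$ small completes the proof. $\square$
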